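# The exact space complexity of inner product filters with a small gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An inner product filter encodes unit vectors $x,y\in\mathbb R^d$ separately and decides from the two encodings, without error, whether $\langle x,y\rangle\ge\alpha$ or $\langle x,y\rangle\le\beta$. Pagh and Sivertsen determined the optimal encoding length up to an additive $O(d)$. We determine it up to $o(d)$ for all fixed thresholds whose relative gap $(\alpha-\beta)/(1-\beta)$ is below an absolute constant. The length is $d\log_2(1/s^*)+o(d)$, where $s^*$ solves an explicit pair of algebraic equations. Our upper bound holds for all thresholds and saves $\Omega(d)$ bits over an optimal sphere covering combined with the triangle inequality. Our lower bound allows two different encoders and an arbitrary decision rule.

## 1 Introduction

A similarity join reports all pairs of vectors with inner product at least $\alpha$. Memory traffic can be reduced by first discarding, on the basis of short encodings, the pairs with inner product at most some $\beta<\alpha$. If the join is to be exact, this test must be correct on every input. Throughout, $0\le\beta<\alpha<1$, and we write

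$$\Theta=\arccos\beta-\arccos\alpha,\qquad g=\frac{\alpha-\beta}{1-\beta}.$$

**The linear term.** Pagh and Sivertsen [19] proved that $d\log_2\frac{\sqrt{1-\beta}}{\alpha-\beta}\pm O(d)$ bits per vector are necessary and sufficient. For fixed thresholds the error term has the same order as the main term, so the number of bits per dimension was left open. We know of no later improvement.

**What classical geometry gives.** Rounding each vector by an angle below $\Theta/4$ gives a filter. With Rogers' coverings [20] this costs $\log_2(1/\sin(\Theta/4))$ bits per dimension. The isodiametric inequality gives the lower bound $\log_2(1/\sin(\Theta/2))$, which coverings attain when one of the two vectors is known exactly. We show that for small gaps neither expression is the answer when both vectors are encoded.

### 1.1 Our results

**Definition 1.** An *$(\alpha,\beta)$-filter* with space $\ell$ consists of maps $\mathcal E_1,\mathcal E_2:\mathbb S^{d-1}\to\{0,1\}^\ell$ and a rule that, given $(\mathcal E_1(x),\mathcal E_2(y))$, accepts if $\langle x,y\rangle\ge\alpha$ and rejects if $\langle x,y\rangle\le\beta$. It is a *quantizing filter* if $\mathcal E_1=\mathcal E_2$ and the rule decodes both strings to unit vectors and compares their inner product with a fixed threshold.

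Quantizing filters are the solutions of the $(\alpha,\beta)$-InnerProduct problem of [19]. For $0\le s<1$ put $k=\sqrt{1-s^2}$ and

$$F_s(t)=(1-2s^2)\,t+2ks\sqrt{k^2-t^2}+\frac{s^4}{1-t}.\tag{1}$$

By Lemma 5 below, the equations

$$F_s(t)=\alpha,\qquad F_s(-t)=-\beta\tag{2}$$

have a unique solution $(s^*,t^*)$ with $|t|\le k^2$.

**Theorem 2.** For all fixed $\alpha,\beta$ there are quantizing filters with space $d\log_2(1/s^*)+o(d)$. Moreover, $s^*>\sin(\Theta/4)$.

For example, for $\beta=0$ and $\alpha\to1$ the equations reduce to $4k^6=1+k^2$. This gives about $1.03$ bits per dimension, against $1.39$ from covering. The saving arises because a rounding error does most harm when it points toward or away from the other vector's codeword. At a cost of $o(d)$ bits, one can keep it away from these directions for all relevant codewords at once.

Our main result is the matching lower bound.

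**Theorem 3.** There is an absolute constant $g_0>0$ such that, for all fixed $\alpha,\beta$ with $g\le g_0$, every $(\alpha,\beta)$-filter has space at least $d\log_2(1/s^*)-o(d)$.

**Corollary 4.** For $g\le g_0$, the optimal space divided by $d$ converges to

$$\log_2\frac1{s^*}=\log_2\frac{\sqrt{1-\beta}}{\alpha-\beta}+2+\tfrac12\log_2(1+\beta)+O(g).$$

In particular, encoding both vectors costs $1+O(g)$ more bits per dimension than encoding only one.

We have not computed $g_0$. For $g>g_0$ we do not prove optimality, but Theorem 2 is within one bit per dimension of the isodiametric bound. Unlike the bounds of [19], ours are asymptotic in $d$ for fixed thresholds, and our codebook is not explicit.

## 2 Further related work

**Sketching and quantization.** Alon and Klartag [3] determine up to constant factors the space needed to store approximate inner products of a finite point set. Sharp constants are known for the mean squared error of randomized quantizers; see Ordentlich and Polyanskiy [17] and Balasubramanian, Bhandari and Kasiviswanathan [4]. Mean squared error guarantees do not ensure correctness on every pair.

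**Compression for similarity queries.** Ahlswede, Yang and Zhang [1] and Ingber, Courtade and Weissman [14] study similarity tests on compressed random sources, where some errors of small probability are allowed. The latter work uses spherical coverings and isoperimetry, with an uncompressed query.

**Entropy and transport.** Our lower bound uses Fathi's transport inequality [11] and the Föllmer process [12, 15], in the form of stochastic localization [8, 9]. Coupling two such processes through a common Brownian motion is an established technique [2, 10, 15]. The use of a weak Gaussian observation to remove large covariance directions comes from [8, 9].

## 3 Upper bound

Write $s=\sin r$ and $t=k\cos\chi$ with $r\le\chi\le\pi$, so that $-k\le t\le k^2$. Expanding the square shows that

$$1-F_s(t)=\left(k\sqrt{1-t}-s\sqrt{\frac{k^2-t^2}{1-t}}\right)^{2}=\frac{\cos^2r\,(1-\cos(\chi-r))^2}{1-\cos r\cos\chi}=:f(r,\chi).\tag{3}$$

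The expression in the large parentheses equals $k(1-\cos(\chi-r))/\sqrt{1-t}$, so it is nonnegative. Call $(s,t)$ *feasible* if $|t|\le k^2$, $F_s(t)\le\alpha$ and $F_s(-t)\le-\beta$.

**Lemma 5.** On $[-k,k^2]$ the function $F_s$ is increasing and $1-F_s\le2k^2$. System (2) has a unique solution, and $s^*$ is the largest feasible value of $s$. For every $s<s^*$, some $t$ satisfies all three feasibility conditions strictly. Finally, $s^*>\sin(\Theta/4)$.

*Proof.* For $\chi>r$,

$$\partial_\chi\ln f=2\cot\tfrac{\chi-r}2-\frac{k\sin\chi}{1-k\cos\chi}>0,\qquad \partial_r\ln f=-2\tan r-2\cot\tfrac{\chi-r}2-\frac{s\cos\chi}{1-k\cos\chi}<0,$$

because the first fraction is at most $\cot(\chi/2)$ and the second is at least $-s$. Also $f(r,r)=0$ and $f(r,\pi)=k^2(1+k)\le2k^2$.

Feasibility means $r\le\chi\le\pi-r$, $f(r,\chi)\ge1-\alpha$ and $f(r,\pi-\chi)\ge1+\beta$. At $r=0$ the feasible $\chi$ form the interval $[\arccos\alpha,\arccos\beta]$. As $r$ grows, both endpoints move inward continuously and strictly. They meet exactly when (2) holds.

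For the last claim put $t=\cos2\psi$ with $\psi>r>0$. The expression in parentheses in (3) is $\sqrt2(k\sin\psi-sp\cos\psi)$, where $p^2=(k^2-t^2)/(1-t^2)<1$. Hence $F_s(\cos2\psi)<\cos(2\psi-2r)$. So $r=\Theta/4$ with $4\psi=\arccos\alpha+\arccos\beta$ is strictly feasible. ∎

**Lemma 6.** Fix $s\in(0,1)$ and $\gamma>0$. For large $d$ there is a set $\mathcal C$ of at most $((1+\gamma)/s)^d$ unit vectors with the following property. For every unit $x$ there are $c\in\mathcal C$ and a unit $w\perp x$ such that $|c-kx-sw|\le\gamma$ and every $c'\in\mathcal C\setminus\{c\}$ satisfies

$$\langle c',x\rangle^2+\langle c',w\rangle^2\le k^2+\gamma\qquad\text{or}\qquad|\langle c',w\rangle|\le\gamma.\tag{4}$$

*Proof.* Assume $\gamma<\min(s^2,k)$. It suffices to treat $x$ in a $\gamma$-net of size at most $(3/\gamma)^d$. Indeed, rotating a net point to a nearby point changes all the quantities by $O(\gamma)$, and we may rescale $\gamma$.

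Choose $q$ with $1/s<q<\min\{(1+\gamma)/s,(s^2-\gamma)^{-1/2}\}$. Let $\mathcal C$ consist of $m$ blocks of $\lceil q^d\rceil$ independent uniform points, where $m$ is a constant chosen below.

Fix $x$. For $i=1,\dots,m$, let $c_i$ be the first point of block $i$ within distance $\gamma$ of some $kx+sw_i$, with $w_i$ a unit vector orthogonal to $x,w_1,\dots,w_{i-1}$. A uniform point qualifies with probability between $s^de^{-o(d)}$ and $1/2$. So the $c_i$ exist except with doubly exponentially small probability. Given their positions and values, the remaining points are independent, with density at most $2$ relative to the uniform measure.

Call a remaining point *exceptional* if it violates the first inequality of (4) for some $w=w_i$. For a uniform point and one $i$, this has probability $(s^2-\gamma)^{(d-2)/2}$. For large $d$ the expected number of exceptional points is therefore at most $e^{-\zeta d}$, with $\zeta>0$ independent of $m$. The probability of having $m_0$ or more is at most $e^{-m_0\zeta d}$. For $m_0>\ln(3/\gamma)/\zeta$, a union bound gives a codebook in which every net point has its $c_i$ and fewer than $m_0$ exceptional points.

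Take $m\ge m_0/\gamma^2$. By Bessel's inequality, some $i$ has $|\langle c',w_i\rangle|\le\gamma$ for all exceptional $c'$. The points $c_j$ with $j\ne i$ satisfy the same bound. Set $c=c_i$ and $w=w_i$. ∎

*Proof of Theorem 2.* Fix $0<s<s^*$ and a strictly feasible $t$. Encode $x$ and $y$ by their codewords $c$ and $c'$ from Lemma 6, and accept if $\langle c,c'\rangle\ge t$. We claim that if the conclusions of the lemma hold for $x$ and $y$ with $\gamma=0$, then for $\sigma=\pm1$,

$$\sigma\langle c,c'\rangle\le\sigma t\ \Longrightarrow\ \sigma\langle x,y\rangle\le F_s(\sigma t).$$

These statements depend only on the Gram matrix of six unit vectors. By compactness and strict feasibility, the filter is then correct for all sufficiently small $\gamma$, independently of $d$. Letting $\gamma\to0$ and $s\to s^*$ proves the theorem.

By negating $y$ and $c'$ we may assume $\sigma=1$, provided we allow $c'=-c$. Put $z=\langle c,c'\rangle\le t<k^2$.

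Suppose the first alternative of (4) fails for $x$ and $c'\ne-c$. Then $|\langle c',x\rangle|>k$ and $z=k\langle c',x\rangle$, so $\langle c',x\rangle\le-k$. The last inequality also holds if $c'=-c$. In either case the angle between $x$ and $-y$ is at most $2r$, so $1-\langle x,y\rangle\ge2k^2\ge1-F_s(t)$. The same argument applies with $x$ and $y$ exchanged.

Otherwise write $x=kc+su$, with $u\perp c$ a unit vector in the plane of $x$ and $w$. Then $z^2+\langle u,c'\rangle^2\le k^2$, so

$$\langle x,c-c'\rangle\ge k(1-z)-s\sqrt{k^2-z^2}.$$

The same bound holds for $\langle y,c'-c\rangle$. Add the two bounds and divide by $|c-c'|=\sqrt{2(1-z)}$. By (3),

$$1-\langle x,y\rangle=\tfrac12|x-y|^2\ge1-F_s(z)\ge1-F_s(t).\qquad∎$$

## 4 Lower bound

A *cell* is a set of the form $\mathcal E_i^{-1}(m)$. As in [19], every cell has angular diameter at most $\Theta$. Indeed, if $x_1,x_2$ are at a larger angle, some $y$ on their great circle has $\langle x_2,y\rangle\ge\alpha$ and $\langle x_1,y\rangle\le\beta$.

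We re-encode each point by the first cell whose closure contains it, and extend the encoders to $\mathbb R^d\setminus\{0\}$ by scaling. The encoders are now measurable, the diameter bound persists, and

$$\text{rejected pairs have }\langle x,y\rangle\le\alpha|x||y|,\qquad\text{accepted pairs have }\langle x,y\rangle\ge\beta|x||y|.\tag{5}$$

A spherical set of diameter $\Theta<\pi$ has at most the measure of a cap of radius $\Theta/2$ [5]. This gives the classical lower bound stated in the introduction. Together with Theorem 2, it shows that $\Theta/5\le s^*\le\Theta/2$.

Suppose Theorem 3 fails. Then for some $s\in(s^*,\Theta]$ and infinitely many $d$, there is a filter whose encoders each have at most $s^{-d}$ cells. We will show that $s$ is feasible, contradicting Lemma 5.

The plan is to choose a random pair that is accepted with probability $1/2$. After a rejection we move both vectors within their cells to increase the inner product, and after an acceptance we move them to decrease it. For round cells this produces exactly the function $F_s$. Other cells cause errors, which we bound linearly in a measure $\delta$ of non-roundness. We bias the random pair toward the long directions of the cells, and this gains more than the errors lose.

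### 4.1 Preliminaries

All random objects are sequences indexed by $d$, and we pass to subsequences freely. **Additive $o(1)$ terms as $d\to\infty$ are omitted. Constants in $O(\cdot)$ are absolute.**

For random vectors in $\mathbb R^d$ put $A\cdot B=\mathbb E\langle A,B\rangle/d$ and $\|A\|^2=A\cdot A$. Gram matrices and orthogonality refer to this product. We normalize mutual information and differential entropy, in nats, as

$$\mathsf I=\tfrac2dI,\qquad\mathsf h=\tfrac2dh-\ln(2\pi e).$$

Let $\mathsf K(A\mid J)$ be $2/d$ times the expected relative entropy of the law of $A$ given $J$, with respect to the standard Gaussian. Then

$$\mathsf K(A\mid J)=\|A\|^2-1-\mathsf h(A\mid J)\ge\|\mathbb E[A\mid J]\|^2,\qquad\mathsf K(A\mid J,L)=\mathsf K(A\mid J)+\mathsf I(A;L\mid J).$$

We define $\mathsf K$ for tuples of vectors in the same way. It obeys the chain rule and is invariant under orthogonal recombination of the tuple. If we condition on the parts of a partition into $e^{o(d)}$ events, the average of $\mathsf K$ or of $\mathsf I$ over the parts is unchanged. In particular, conditioning on an event of probability $1/2$ at most doubles them.

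A *copy of $A$ given $J$* is a vector $A'$ with $(A',J)$ distributed as $(A,J)$. Over all jointly distributed copies, define

$$\mathsf W(A,B\mid J)=\min\|A'-B'\|,\qquad\mathsf T(A,B\mid J)=\max A'\cdot B'=\tfrac12\left(\|A\|^2+\|B\|^2-\mathsf W^2\right).$$

We use four known facts.

**Transport.** If $\mathbb E[A\mid J]=0$, then $\mathsf W(A,B\mid J)^2\le\mathsf K(A\mid J)+\mathsf K(B\mid J)$ [11, Theorem 1.1]. Centering both vectors gives, in general,

$$\mathsf T(A,B\mid J)\ge\mathbb E[A\mid J]\cdot\mathbb E[B\mid J]+1+\tfrac12\mathsf h(A\mid J)+\tfrac12\mathsf h(B\mid J).\tag{6}$$

**The Föllmer process** ([12, 15], after a change of time). Let $S_u=uA+\xi_u$, where $\xi$ is an independent Brownian motion. Put $A_u=S_u/(1+u)$ and $a_u=\mathbb E[A\mid J,S_u]-A_u$. Then $A_0=0$, $A_\infty=A$, and

$$dA_u=\frac{a_u\,du+d\omega_u}{1+u},\qquad\int_0^\infty\|a_u\|^2du=\mathsf K(A\mid J),\tag{7}$$

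where $\omega$ is a Brownian motion in the filtration of $J$ and $S$. For $u>0$ the drift is locally Lipschitz in $A_u$. So, by the Yamada–Watanabe theorem, the process can be continued from any positive time using any independent Brownian motion.

The vector $Z=\int_0^\infty d\omega_u/(1+u)$ is standard Gaussian and independent of $J$. Cauchy–Schwarz, and the bound of relative entropy by drift energy [15, Proposition 1], give

$$\|A-Z\|^2\le\mathsf K(A\mid J),\qquad\mathsf K\big(Z+\lambda(A-Z)\mid J\big)\le\lambda^2\,\mathsf K(A\mid J).\tag{8}$$

**Gaussian observations** [8, 13]. We have

$$\mathsf I(A;S_u\mid J)=\int_0^u\|A-\mathbb E[A\mid J,S_w]\|^2dw,\qquad\int_0^\infty\mathbb E\operatorname{tr}\big(\operatorname{Cov}(A\mid J,S_u)^2\big)du\le\mathbb E|A|^2.\tag{9}$$

**Hypercontractivity** ([16], in the entropic form of [6]). Let $\Gamma$ be the law of two Gaussian vectors whose coordinate pairs are independent and have correlation $\varrho$. For any law $P$ with marginals $P_1,P_2$,

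$$\mathrm{KL}(P_1\|\Gamma_1)+\mathrm{KL}(P_2\|\Gamma_2)\le(1+|\varrho|)\,\mathrm{KL}(P\|\Gamma).\tag{10}$$

Now let $\delta\ge0$ be a parameter. Call a tuple *regular given $J$* if its $\mathsf K(\,\cdot\mid J)$ is $O(\delta)$ and its Gram matrix is within $O(\delta)$ of the identity. If $A$ and $B$ are each regular given $J$, then (8) gives $\mathsf W(A,B\mid J)=O(\sqrt\delta)$, and hence $\mathsf T(A,B\mid J)=1+O(\delta)$.

**Lemma 7.** If $(A,B)$ and $G$ are each regular given $J$, and $|\phi|<\pi/2$, then

$$\mathsf T(A\cos\phi+B\sin\phi,\,G\mid J)=\mathsf T(A,G\mid J)+O(|\phi|\delta).$$

*Proof.* The rotation changes $\|A\|^2$ by $O(|\phi|\delta)$. So it suffices to show that it moves $A$ by $O(|\phi|\sqrt\delta)$ in the metric $\mathsf W(\cdot,\cdot\mid J)$.

By (8), $B$ is within $O(\sqrt\delta)$ of a standard Gaussian $Z$ independent of $(A,J)$. Choose $u$ with $u/(1+u)=\cos\phi$. The vector $A_u+\int_u^\infty d\omega_w/(1+w)$ is a copy of $A\cos\phi+Z\sin\phi$ given $J$. By (7), its squared distance from $A$ is at most $(1-\cos\phi)\mathsf K(A\mid J)$. (This last estimate is a form of the argument of Otto and Villani [18].) ∎

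**Lemma 8.** Suppose $\mathsf K(A\mid J)$ and $\mathsf K(B\mid J)$ are $O(\delta)$, and $\mathsf I(A;B\mid J)\to0$. Then $A\cdot B=O(\delta)$, and for $\sigma=\pm1$,

$$\mathsf T(A,\sigma B\mid J)\ge\sigma A\cdot B+1+\tfrac12\mathsf h(A\mid J)+\tfrac12\mathsf h(B\mid J).$$

*Proof.* Apply (9) with and without conditioning on $B$ and subtract:

$$\int_0^{u_0}\big\|\mathbb E[A\mid J,S_u,B]-\mathbb E[A\mid J,S_u]\big\|^2du=\mathsf I(B;S_{u_0}\mid J)\le\mathsf I(A;B\mid J).$$

Let $u_0\to0$ slowly. Then the integrand tends to zero for some choice of $u\le u_0$. With $J'=(J,S_u)$ it follows that $A\cdot B=\mathbb E[A\mid J']\cdot\mathbb E[B\mid J']$.

Since $u\to0$, replacing $J$ by $J'$ changes none of the normalized entropies. So both conditional means have norm $O(\sqrt\delta)$, and (6) given $J'$ yields the second claim. ∎

The next lemma replaces a vector $B$ by a quantized version $G$ in a transport problem. Cauchy–Schwarz would give an error of order $\sqrt\delta$, whereas we need one that is linear in $\delta$.

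**Lemma 9.** Let $A$ and $B$ each be regular given $J$. Suppose $B=G+\epsilon R$, where $0<\epsilon<1$, $\mathsf K(R\mid G,J)=O(\delta)$ and $B\cdot R=\epsilon+O(\delta)$. Then one can generate, from $(B,J)$ and fresh randomness, a copy $A'$ of $A$ given $J$ with

$$A'\cdot G=(1-\epsilon^2)\,\mathsf T(A,B\mid J)+O(\epsilon\delta).$$

*Proof.* Let $S_u,B_u,b_u,\omega_u$ describe the Föllmer process of $B$ given $J$. Put

$$c_u=\mathbb E[B\mid J,G,S_u]-\frac{G+\epsilon^2S_u}{1+\epsilon^2u}.$$

Given $(G,J)$, the vector $\epsilon(S_u-uG)$ is the observation of $R$ at time $\epsilon^2u$, and $c_u/\epsilon$ is the corresponding drift. Hence $\int\|c_u\|^2du=\mathsf K(R\mid G,J)=O(\delta)$.

Let $\zeta=G-(1-\epsilon^2)B$. Conditioning the definition of $c_u$ on $(J,S_u)$ gives

$$\zeta_u:=\mathbb E[\zeta\mid J,S_u]=\epsilon^2(1+u)\,b_u-(1+\epsilon^2u)\,\mathbb E[c_u\mid J,S_u].$$

For $u\ge\epsilon^{-2}$ this implies $\|\zeta_u\|\le2\epsilon^2(1+u)(\|b_u\|+\|c_u\|)$. By averaging, some $w\in[\epsilon^{-2},2\epsilon^{-2}]$ has $\|\zeta_w\|=O(\epsilon\sqrt\delta)$.

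Adding the same noise to an optimal coupling of $A$ and $B$ couples $A_w$ and $B_w$, given $J$, so that $\|A_w-B_w\|\le\mathsf W(A,B\mid J)$. Generate $A_w$ from $(B_w,J)$ according to this coupling. Continue it by its own equation (7), driven by the same $\omega$. The limit $A'$ is a copy of $A$ given $J$, and

$$A'-B=A_w-B_w+\int_w^\infty\frac{a_u-b_u}{1+u}\,du.$$

The integral has norm $O(\epsilon\sqrt\delta)$, so $A'\cdot B=\mathsf T(A,B\mid J)+O(\epsilon\delta)$.

For $u\ge w$, the history of both processes up to time $u$ is independent of $\zeta$ given $(J,S_u)$. Therefore

$$(A'-B)\cdot\zeta=(A_w-B_w)\cdot\zeta_w+\int_w^\infty\frac{(a_u-b_u)\cdot\zeta_u}{1+u}\,du=O(\epsilon\delta).$$

Finally, $B\cdot\zeta=\epsilon^2\|B\|^2-\epsilon B\cdot R=O(\epsilon\delta)$. So $A'\cdot\zeta=O(\epsilon\delta)$, which proves the lemma. ∎

### 4.2 A hard distribution

A *sample* for $\mathcal E_i$ is a sequence of triples $(X,M,C)$, along infinitely many of our dimensions, with the following properties. The random variable $M$ determines both $\mathcal E_i(X)$ and the vector $C$. The quantity $\mathsf K(X)$ is bounded, and

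$$|X|^2/d\to1\text{ in }L^1,\qquad\mathsf I(X;M\mid\mathcal E_i(X))\to0,\qquad\mathbb E\big\|\mathbb E[(X-C)(X-C)^\top\mid M]\big\|_{\rm op}=o(d).$$

We call $U=(X-C)/s$ the *error* of the sample. Samples have the following properties.

1. Any $X$ with bounded $\mathsf K(X)$ and $|X|^2/d\to1$ in $L^1$ extends to a sample. Take $M=(\mathcal E_i(X),uX+\xi_u)$ and $C=\mathbb E[X\mid M]$. By (9), some $u\le d^{-1/2}$ works.
2. A sample remains a sample after conditioning on an event whose probability is bounded below, or tends to zero slowly enough.
3. We have $\|\mathbb E[U\mid M]\|=0$. If $\|G\|$ is bounded and $G$ is independent of $U$ given $M$, then $\langle U,G\rangle/d\to0$ in $L^1$. Both statements follow from the operator norm condition.
4. We have $\mathsf h(U\mid M)\ge-\mathsf K(X)$, because $\mathsf I(X;M)\le\ln s^{-2}$.
5. We have $\|U\|^2\le13$. Indeed, two copies of $X$ that are independent given $M$ lie in one cell, so $2s^2\|U\|^2\le\Theta^2$.

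Fix $\lambda=10^{-3}$. Let $\Delta$ be the supremum of

$$\limsup_{d\to\infty}\big(\|U\|^2-1-\lambda^{-2}\mathsf K(X)\big)$$

over all samples for either encoder. Taking $X$ Gaussian shows that $\Delta\ge0$, and a diagonal argument shows that the supremum is attained. By symmetry, assume it is attained for $\mathcal E_1$. Every sample for either encoder satisfies

$$-\mathsf K(X)\le\mathsf h(U\mid M)\le\|U\|^2-1\le\Delta+\lambda^{-2}\mathsf K(X).\tag{11}$$

**Lemma 10.** There are a number $\delta$ with $\Delta\le\delta=O(1)$, samples $(X,M_1,C_1)$ and $(X^*,M_1,C_1)$ for $\mathcal E_1$ with errors $U_1$ and $V_1$, and a random vector $D$, such that the following hold with $\eta=\lambda^2\delta$.

(i) $\mathsf K(X)+\mathsf K(X^*)+\mathsf K(D\mid X,M_1)\le\eta$.

(ii) In $L^1$, we have $|D|^2/d\to1$, $\langle D,X\rangle/d\to0$ and $\langle D,U_1\rangle/d\to0$, and $\langle D,V_1\rangle/d$ tends to a constant that is at least $1+50\eta$.

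*Proof.* Start with a sample attaining $\Delta$, and let $X^*$ be a copy of $X$ that is independent of it given $M_1$. Put $e=\mathsf K(X)$ and $z=\|V_1\|^2-1=\Delta+\lambda^{-2}e$. Then $e\le\lambda^2z$ and $\mathsf K(V_1\mid M_1)\le z+e$.

Run the Föllmer process of $V_1$ given $M_1$, and set $D_0=Z+\lambda(V_1-Z)$. By (8),

$$2V_1\cdot D_0-\|D_0\|^2=\|V_1\|^2-\|V_1-D_0\|^2\ge1+z-(1-\lambda)^2(z+e)\ge1+\lambda z.$$

Also by (8),

$$\Sigma:=\mathsf K(X)+\mathsf K(X^*)+\mathsf K(D_0\mid X,M_1)\le2e+\lambda^2(z+e).$$

Thus $\Delta+\lambda^{-2}\Sigma\le4z$, and

$$2V_1\cdot D_0-\|D_0\|^2\ge1+\tfrac\lambda4\big(\Delta+\lambda^{-2}\Sigma\big).\tag{12}$$

By property 3 and the independence of $Z$ from $(X,M_1)$, both $\langle D_0,X\rangle/d$ and $\langle D_0,U_1\rangle/d$ tend to $0$ in $L^1$.

It remains to concentrate the pair $(|D_0|^2,\langle V_1,D_0\rangle)/d$. Partition $[-n,n]^2$ into squares of side $1/n$, where $n\to\infty$ slowly. Discard the outside of this region and the squares of probability below $n^{-5}$. The discarded event has probability $o(1)$.

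The integrand on the left of (12) is at most $|V_1|^2/d$. This is uniformly integrable, since $s^2|V_1|^2\le|X^*|^2-2s\langle C_1,V_1\rangle$. So the discarded event contributes at most $o(1)$. By averaging, (12) remains true after conditioning on one of the retained squares, with $\Sigma$ computed under the conditioned law.

Condition on that square, and let $\delta$ be the limit of $\Delta+\lambda^{-2}\Sigma$. By (12) and property 5, $1+\lambda\delta/4\le13$. The norm $\|D_0\|$ is bounded away from $0$ and $\infty$, because $\mathsf K(D_0)$ is bounded. Put $D=D_0/\|D_0\|$, which does not increase $\mathsf K$. Then

$$V_1\cdot D\ge\frac{1+\lambda\delta/4+\|D_0\|^2}{2\|D_0\|}\ge\sqrt{1+\lambda\delta/4}\ge1+\frac{\lambda\delta}{20}=1+50\eta.\qquad∎$$

From now on $\delta$ and $\eta$ are those of Lemma 10. For $\rho$ in a small neighborhood of $[\beta,\alpha]$, put

$$\theta=\sqrt{1-\rho^2},\qquad\kappa=\sqrt{s/\theta},\qquad\nu=\kappa\theta,\qquad\mu=\sqrt{1-\nu^2},\qquad\rho_0=\rho/\mu^2.$$

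Since $s\le\Theta\le(\alpha-\beta)/\sqrt{1-\alpha^2}$, we have $\kappa^2=O(g)$. So $\kappa$ is as small as we wish if $g_0$ is small. With fresh standard Gaussians $Z_1,Z_2$, define

$$J_0=\rho_0X+\sqrt{1-\rho_0^2}\,D,\qquad J=\mu J_0+\nu Z_1,\qquad Y=\mu J+\nu Z_2.\tag{13}$$

Then $|Y|^2/d\to1$ and $\langle X,Y\rangle/d\to\rho$ in $L^1$. The probability that the filter accepts $(X,Y)$ is continuous in $\rho$, because of the Gaussian noise. By (5) it tends to $0$ for $\rho<\beta$ and to $1$ for $\rho>\alpha$. Choose $\rho=\rho_d$ so that it equals $1/2$. Along a subsequence, $\rho_d$ converges to a point of $[\beta,\alpha]$.

Now fix $\sigma=\pm1$. **Condition on rejection if $\sigma=1$, and on acceptance if $\sigma=-1$.** The numbers $\rho,\delta,\eta$ are the same in both cases. After conditioning, extend $Y$ to a sample $(Y,M_2,C_2)$ for $\mathcal E_2$, with $M_2$ generated from $Y$ and fresh randomness. Let $U_2=V_2$ be its error.

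All $L^1$ limits survive the conditioning, and

$$\mathsf K(X)+\mathsf K(X^*)+\mathsf K(D,Z_1,Z_2\mid X,M_1)\le2\eta,\qquad\mathsf I(M_1,X,J_0\,;\,Y,M_2\mid J)=0.\tag{14}$$

The vectors $X,D,Z_1,Z_2$ are orthonormal. Let $\mathcal L$ be their span. Every orthonormal family in $\mathcal L$ has $\mathsf K\le2\eta$. Hence, by (11), $U_i$ and $V_i$ are each regular given $M_i$.

### 4.3 The widths of the cells

We compare our distribution with a *Gaussian model*. In the model, $C_1/k,U_1,D,Z_1,Z_2,Z_3$ are independent standard Gaussians, $X=C_1+sU_1$, equations (13) hold, $U_2=sY+kZ_3$, and $C_2=Y-sU_2$. The model law of $(X,C_1,Y,C_2)$ is symmetric under exchanging the two sides.

Put $v=\sqrt{\theta^2+\rho^2s^2}=\theta(1+O(\kappa))$, and define

$$N_1=\frac{Y-\rho X}\theta,\qquad N_2=\frac{X-\rho Y}\theta,\qquad B_1=\frac{Y-\rho C_1}v,\qquad B_2=\frac{X-\rho C_2}v.$$

Thus $B_i=(\theta N_i+\rho sU_i)/v$. The quantity $\mathsf T_i=\mathsf T(V_i,\sigma B_i\mid M_i)$ measures how far cell $i$ extends toward, or away from, the other vector.

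**Lemma 11.** The Gram matrix of $(X,D,Z_1,Z_2,U_1,U_2)$ is within $O(\delta)$ of its model value. The pair $(U_i,N_i)$ is regular given $M_i$. Moreover,

$$\mathsf T_1\ge\begin{cases}1+50\eta-O(\kappa\delta)&\text{if }\sigma=1,\\1-\eta-O(\kappa\delta)&\text{if }\sigma=-1,\end{cases}\qquad\mathsf T_2\ge1+\sigma\,U_2\cdot N_2-2\eta-O(\kappa\delta).$$

*Proof.* **The first cell.** We have $U_1\cdot X=s\|U_1\|^2$, and $U_1$ is orthogonal to $D,Z_1,Z_2$. By (14), the tuple $(U_1,D,Z_1,Z_2)$ is regular given $M_1$. Its combination $B_1$ has a unit coefficient vector at angle $O(\kappa)$ from that of $D$. Lemma 7 gives $\mathsf T_1=\mathsf T(V_1,\sigma D\mid M_1)+O(\kappa\delta)$. For $\sigma=1$, use Lemma 10(ii). For $\sigma=-1$, use (6), property 3 and $\mathsf h(V_1\mid M_1)+\mathsf h(D\mid M_1)\ge-2\eta$.

**Products of $U_2$ with $\mathcal L$.** Put $H=(J-\mu Y)/\nu$ and $\tan\phi=\mu s/\nu=\mu\kappa$. Define

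$$G=U_2\sin\phi+H\cos\phi,\qquad U_2^\circ=U_2\cos\phi-H\sin\phi.$$

The vector $G$ is a multiple of $J-\mu C_2$. Hence

$$\mathsf K(U_2^\circ\mid J,M_2)\le\mathsf K(U_2,H\mid M_2)=\mathsf K(U_2\mid M_2)+\mathsf K(H\mid Y)=O(\delta).$$

Let $L\in\mathcal L$ be a unit vector orthogonal to $J$ and $Y$. It is a combination of $X,J_0,J$, and $\mathsf K(L\mid J,M_2)\le\mathsf K(L\mid J,Y)\le2\eta$. By (14), Lemma 8 applies to $U_2^\circ$ and $L$ given $(J,M_2)$. It gives

$$U_2\cdot L=U_2^\circ\cdot L/\cos\phi=O(\delta).\tag{15}$$

One such vector is $L_0=(J_0-\mu J)/\nu$, and $H-\mu L_0=Z_1-\mu Z_2$. Before we conditioned on the answer, this last vector was Gaussian and independent of $Y$. So after conditioning, its mean given $(Y,M_2)$ has vanishing norm. It follows that $U_2\cdot H=\mu\,U_2\cdot L_0=O(\delta)$. Together with $U_2\cdot Y=s\|U_2\|^2$, this gives all products of $U_2$ with $\mathcal L$.

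**The product $U_1\cdot U_2$.** Put $\rho_1=\rho/\mu$, $\theta_1=\sqrt{1-\rho_1^2}$ and $\tan\psi=\rho_1s/\theta_1$. Define

$$H'=(J-\rho_1X)/\theta_1,\qquad U_1^\circ=U_1\cos\psi-H'\sin\psi.$$

The complementary combination $U_1\sin\psi+H'\cos\psi$ is a multiple of $J-\rho_1C_1$. So $\mathsf K(U_1^\circ\mid J,M_1)=O(\delta)$. Lemma 8, given $J$, yields $U_1^\circ\cdot U_2^\circ=O(\delta)$. In the model this product is $0$. In its expansion, the three terms other than $U_1\cdot U_2$ are already known to be within $O(\delta)$ of their model values. Hence so is $U_1\cdot U_2$.

**The second cell.** Let $L_1=(X-\rho_1J)/\theta_1$, a unit vector orthogonal to $J$ and $Y$. By the above, $(U_2,H,L_1)$ is regular given $M_2$. Also $N_2=(\theta_1L_1+\rho_1\nu H)/\theta$. So $(U_2,N_2)$ is regular given $M_2$, and (15) gives

$$U_2\cdot N_2=U_2^\circ\cdot L_1+O(\kappa\delta).$$

As combinations of this triple, $U_2$ is at angle $O(\kappa)$ from $U_2^\circ$, and $B_2$ is at angle $O(\kappa)$ from $L_1$. Two applications of Lemma 7 give

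$$\mathsf T_2=\mathsf T(U_2^\circ,\sigma L_1\mid M_2)+O(\kappa\delta)\ge\mathsf T(U_2^\circ,\sigma L_1\mid J,M_2)-O(\kappa\delta).$$

We have $\mathsf h(L_1\mid J,M_2)\ge-2\eta$. Since $\|G\|^2=1+O(\kappa\delta)$, we also have

$$\mathsf h(U_2^\circ\mid J,M_2)=\mathsf h(U_2\mid M_2)+\mathsf h(H\mid Y)-\mathsf h(G\mid M_2)\ge-\mathsf K(Y,H)-O(\kappa\delta)\ge-2\eta-O(\kappa\delta).$$

Lemma 8 now gives the bound on $\mathsf T_2$. ∎

### 4.4 Space complexity

Put $t=\rho k^2$, $\tau=\sqrt{1-t^2}$, $\epsilon=s/\tau$ and $p=kv/\tau$. Then $kv=\sqrt{k^2-t^2}$, $p^2+\epsilon^2=1$ and $\epsilon\le\kappa^2$.

**Lemma 12.** There are copies $V_i''$ of $V_i$ given $M_i$ such that $X''=C_1+sV_1''$ and $Y''=C_2+sV_2''$ satisfy

$$\sigma X''\cdot Y''\ge\sigma\big(C_1\cdot C_2-ts^2p^2\big)+sk^2v\,(\mathsf T_1+\mathsf T_2)+\frac{s^4}{\tau^2}-O(s^2\delta).$$

*Proof.* Define

$$E_1=\frac{C_2-tC_1}{k\tau},\qquad E_2=\frac{C_1-tC_2}{k\tau},\qquad R_i=\frac{B_i-pE_i}\epsilon.$$

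Substitution gives $R_1=(sB_1+vU_2-svY)/\tau$, and symmetrically for $R_2$. So $R_i$ and $E_i$ are combinations, with bounded coefficients, of the six vectors in Lemma 11. Up to $O(\delta)$ their products therefore take the model values

$$\|E_i\|^2=1,\qquad E_1\cdot E_2=-t,\qquad E_i\cdot C_i=0,\qquad B_i\cdot R_i=\epsilon,\qquad\|R_i\|^2=1.$$

**The residuals $R_i$ are regular given $(M_1,M_2)$.** In the model, $(R_1,R_2)$ is independent of $(C_1,C_2)$ and has correlation $\rho s^2/v^2$, which is at most $1/2$ in absolute value. Let $\mathsf K_{XY}$ be $2/d$ times the expected relative entropy of the true law of $(X,Y)$ given $(M_1,M_2)$, with respect to the model law given $(C_1,C_2)$. It is finite. Define $\mathsf K_X$ and $\mathsf K_Y$ in the same way for the marginals. Then $\mathsf K_Y=\mathsf K(R_1\mid M_1,M_2)$ and $\mathsf K_X=\mathsf K(R_2\mid M_1,M_2)$.

In the model, the standardized residual of $X$ given $(Y,C_1,C_2)$ is $(\theta U_1-\rho sN_1)/v$. Together with $B_1$ it forms a rotation of $(U_1,N_1)$. Thus

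$$\mathsf K_{XY}-\mathsf K_Y\le\mathsf K(U_1,N_1\mid M_1)+\mathsf I(X;M_2\mid Y,M_1)=O(\delta),$$

since the last mutual information is zero. Likewise $\mathsf K_{XY}-\mathsf K_X=O(\delta)$, using

$$\mathsf I(Y;M_1\mid X,M_2)\le\mathsf I(Y;M_1\mid X)\le\mathsf K(N_1\mid X,M_1)\le2\eta.$$

By (10), the sum of these two differences is at least $\mathsf K_{XY}/2$. So $\mathsf K_{XY}=O(\delta)$, and the claim follows.

**Moving toward or away from the other center.** Apply Lemma 9, given $M_i$, with $A=\sigma V_i$, $B=B_i$ and $G=pE_i$. This gives copies $V_i'$ of $V_i$ with

$$\sigma V_i'\cdot E_i=p\,\mathsf T_i+O(\epsilon\delta)=p+O(\delta).\tag{16}$$

Since $V_i'\cdot C_i=0$, it follows that

$$\sigma s\,(V_1'\cdot C_2+V_2'\cdot C_1)=sk^2v\,(\mathsf T_1+\mathsf T_2)+O(s^2\delta).\tag{17}$$

The vector $V_1'$ was generated from $(B_1,M_1)$. By data processing,

$$\mathsf I(V_1';M_2\mid M_1)\le\mathsf h(B_1\mid M_1)-\mathsf h(\epsilon R_1\mid M_1,M_2)=\ln\epsilon^{-2}+O(\delta).$$

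The same holds on the other side. Hence

$$\mathsf h(V_i'/\epsilon\mid M_1,M_2)\ge-O(\delta).\tag{18}$$

**Aligning what remains.** Let $\bar V_i=\mathbb E[V_i'\mid M_1,M_2]$. By (18), $\|V_i'-\bar V_i\|^2\ge\epsilon^2(1-O(\delta))$, so $\|\bar V_i\|^2\le p^2+O(\delta)$. With (16), the vector $e_i=\bar V_i-\sigma pE_i$ satisfies

$$\|e_i\|^2=O(\delta),\qquad e_i\cdot E_i=O(\delta),\qquad e_i\cdot C_i=O(\delta).$$

We have $E_2=\tau C_1/k-tE_1$, and symmetrically for $E_1$. So $e_1\cdot E_2$ and $e_2\cdot E_1$ are also $O(\delta)$, and $\bar V_1\cdot\bar V_2=-tp^2+O(\delta)$.

Apply (6) to $V_1'/\epsilon$ and $\sigma V_2'/\epsilon$ given $(M_1,M_2)$, and use (18). This gives copies $V_i''$ of $V_i'$ given $(M_1,M_2)$ with

$$\sigma V_1''\cdot V_2''\ge-\sigma tp^2+\epsilon^2-O(\delta).$$

These copies still satisfy (17). Expanding $X''\cdot Y''$ proves the lemma. ∎

*Proof of Theorem 3.* We have

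$$U_1\cdot Y=\rho s\|U_1\|^2,\qquad U_2\cdot X=\rho s\|U_2\|^2+\theta\,U_2\cdot N_2,\qquad U_1\cdot U_2=\rho s^2+O(\delta).$$

Therefore

$$C_1\cdot C_2=(X-sU_1)\cdot(Y-sU_2)=tk^2-s\theta\,U_2\cdot N_2+O(s^2\delta).$$

Insert this and the bound on $\mathsf T_2$ into Lemma 12. Since $U_2\cdot N_2=O(\delta)$ and $k^2v=\theta(1+O(\kappa))$, the two terms containing $U_2\cdot N_2$ cancel up to $O(s\theta\kappa\delta)$. The main terms add up to

$$\sigma(tk^2-ts^2p^2)+2sk^2v+s^4/\tau^2=F_s(\sigma t).$$

We obtain

$$\sigma X''\cdot Y''\ge F_s(\sigma t)+sk^2v\,\big(\mathsf T_1-1-2\eta-O(\kappa\delta)\big).$$

The vectors $X''$ and $Y''$ have the same encodings as $X$ and $Y$. Their squared lengths, divided by $d$, tend to $1$ in $L^1$. So by (5), the left side is at most $\alpha$ for $\sigma=1$ and at most $-\beta$ for $\sigma=-1$.

Choose $g_0$ so small that the $O(\kappa\delta)$ terms here and in the bound on $\mathsf T_1$ total at most $\lambda^2\delta=\eta$. Let $d\to\infty$ and put $q=\eta sk^2v\ge0$. Then

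$$F_s(t)\le\alpha-47q,\qquad F_s(-t)\le-\beta+4q.$$

Let $t'=t+10q$. We have $q=O(\kappa^2\theta^2)$ and $k^2-|t|\ge k^2\theta^2/2$, so $|t'|\le k^2$. By (1), the derivative of $F_s$ is $1+O(\kappa^2)$ on $[t,t']$ and on $[-t',-t]$. For small $g_0$ it lies in $[1/2,2]$. Hence $F_s(t')\le\alpha$ and $F_s(-t')\le-\beta$. So $(s,t')$ is feasible, which contradicts $s>s^*$. ∎

*Proof of Corollary 4.* Theorems 2 and 3 give the limit. Write $s=s^*$ and $t=t^*=k\cos\chi$. Adding the equations (2) gives

$$\alpha-\beta=4k^2s\sin\chi+\frac{2s^4}{1-t^2}.$$

By the proof of Lemma 5, $\cos\chi\in[\beta,\alpha]$, so $\sin\chi=\sqrt{1-\beta^2}\,(1+O(g))$. Also $1-t^2\ge\sin^2\chi$ and $s\le\Theta=O(g\sin\chi)$. Thus $\alpha-\beta=4s\sqrt{1-\beta^2}\,(1+O(g))$. ∎

## 5 Conclusion

When the relative gap is below an absolute constant, deterministic inner product filters need exactly $\log_2(1/s^*)$ bits per dimension in the limit. A single quantizer with a threshold test attains this rate, so separate encoders and general decision rules do not improve it. It remains open whether the same formula holds for large gaps, and whether the rate can be reached with polynomial-time encoding and decoding. Another natural question is the size of the $o(d)$ term, for which the covering bounds of [7, 20] suggest order $\log d$.
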